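# Structured Streaming Bandit with Known Wages: A One-Sided Eluder Dimension Characterizes Single-Pass Learning with Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a streaming bandit, $K$ arms go by one at a time and only $M$ can be kept for pulling. Shao and Fang showed that regret need not depend on $K$ when rewards are linear in a visible arm profile. We ask which other reward models have this property. Our arms carry a profile $x$ and a known bounded wage $w$. They pay $f(x)-w$ plus Gaussian noise, where $f$ lies in an arbitrary known class of uniformly bounded functions.

For one pass in worst-case order and any fixed $M\ge2$, we prove that regret $o(T)$ uniformly in $K$ is possible if and only if a one-sided eluder dimension is finite at every scale. A polynomial rate is possible if and only if this dimension grows polynomially. For convex symmetric classes of dimension $\epsilon^{-p+o(1)}$, $p>0$, the minimax regret is $T^{\frac{p+2}{p+3}+o(1)}$ when $T\le K\le T^{O(1)}$.

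If $K$ is known and past profiles may be recorded, a strictly weaker condition characterizes learning with two passes, and also with one pass in random order. In that setting we construct a class that is learnable with two passes and two arms, but not in one pass with any arm memory independent of $K$.

## Introduction

The streaming Multi-Armed Bandit models a decision maker who cannot keep all options open. An employer meets applicants in sequence, can keep only a few waiting, and learns their quality through costly interviews. If nothing is known about an applicant before the interview, regret must grow with the number of applicants.

Shao and Fang (2025) pointed out that applicants come with résumés. They proved that if quality is a linear function of the résumé, two stored arms give a regret bound that does not involve the stream length. This raises a basic question: *what must a profile reveal about the reward for arbitrarily long streams to be manageable?*

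We study the question for arbitrary function classes. Each applicant also states a wage, which is subtracted from the reward. In a linear model the wage is just one more coordinate of the profile. For other classes it matters. Suppose quality is only known to increase with a test score. With equal wages, one keeps the top scorer. With unequal wages, we show that every single-pass algorithm has regret $\Omega(T/M)$, although two passes and two arms give regret $\tilde O(T^{3/4})$.

Call a class *learnable* if regret $o(T)$ is achievable uniformly in $K$. We prove the following, for Gaussian noise and known bounded wages.

- **One pass with fixed memory.** For worst-case order and any fixed $M\ge2$, a class is learnable exactly when its upward eluder dimension $D(\epsilon)$ is finite for all $\epsilon$. It has regret $O(T^{1-c})$ for some $c>0$ exactly when $D(\epsilon)$ is polynomially bounded in $1/\epsilon$ (Theorems 1 and 2, Corollary 1). So either two arms suffice or no fixed number does.
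- **Tight rates.** For convex symmetric classes with $D(\epsilon)=\epsilon^{-p+o(1)}$, $p>0$, we determine the single-pass regret exponent when $M\ge2$ is fixed and $T\le K\le T^{O(1)}$ (Theorem 3).
- **A second pass or a random order.** When $K$ is known and profiles may be recorded, a weaker condition, finiteness of the *peak number*, is necessary and sufficient. Two arms again suffice (Theorem 4).
- **Memory cannot replace a pass.** Some class with finite peak numbers has the largest possible single-pass regret for every arm memory independent of $K$, even with zero wages (Theorem 5).

The first characterization also holds for fixed-budget $\epsilon$-best arm identification (Theorem 6).

## Related Work

**Streaming Bandit.** For unstructured arms, single-pass regret was studied by Maiti, Patil, and Khan (2021) and Wang (2023). Multi-pass regret was studied by Agarwal, Khanna, and Patil (2022) and He, Ye, and Zhang (2024). From these works we borrow the device of discouraging exploration with an excellent arm at the end of the stream. Shao and Fang (2025) introduced linear profiles. Their regret is $\tilde O(d^{2/3}T^{2/3})$ in one pass and improves with more passes. They prove no lower bounds. We know of no earlier result on streaming arms with a general reward class.

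**Eluder Dimension.** Russo and Van Roy (2013) introduced this dimension to prove regret upper bounds. We use a one-sided form of the variant of Foster et al. (2021), who also use it in gap-dependent lower bounds for contextual bandits. In ordinary bandits, finite eluder dimension is not necessary for learning. Li et al. (2022) showed by a Ramsey argument that a binary class has finite eluder dimension exactly when its star number and threshold dimension are finite. This is the closest precedent for our Lemma 3, which treats real values and loses only a polynomial factor for fixed $M$.

**Bandit Learnability.** With free access to a fixed arm set, noisy bandit learnability is characterized by the maximin volume (Hanneke and Wang 2024), or equivalently the fractional covering number (Chen et al. 2024). Theorem 4 adapts Hanneke and Wang's sampling algorithm and lower-bound argument. Brukhim et al. (2025) showed that no dimension with finite witnesses characterizes that problem. There is no conflict with our results, because a streaming algorithm must succeed on every finite arm set.

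## Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\tilde O$ hides logarithmic factors. Throughout, $\epsilon\in(0,1]$ and $T\ge2$.

### Structured Streaming Bandit

Let $\mathcal F$ be a known nonempty class of functions from a profile set $\mathcal X$ to $[-1,1]$, and let $f^*\in\mathcal F$ be unknown. An arm is a pair $a=(x,w)\in\mathcal X\times[0,4]$. Pulling it returns
$$\mu_a=f^*(x)-w$$
plus independent $\mathcal N(0,1)$ noise. A stream is a sequence of $K$ arms, fixed in advance. The gap of an arm is $\Delta_a=\max_{a'}\mu_{a'}-\mu_a\le6$, where the maximum is over the stream.

The algorithm knows $K$ and $T$, and makes at most $B$ passes. On reading an arm it sees $(x,w)$ and either stores the arm or lets it go. At most $M$ arms are stored at a time, and only stored arms can be pulled. An arm that is skipped or evicted is lost until the next pass. We do not restrict computation.

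The algorithm may also keep *records*, such as past profiles and rewards. All our lower bounds allow unlimited records. The algorithms of Theorems 1, 3 and 6 keep a number of records independent of $K$, as Shao and Fang require. The algorithms of Theorem 4 record every profile and wage.

**Regret Minimization.** The algorithm pulls arms $a_1,\dots,a_T$. Define
$$\mathcal R_T(K;M,B)=\inf_{\text{algorithms}}\ \sup_{f^*,\ \text{streams of length }K}\mathbb E\sum_{t=1}^T\Delta_{a_t},$$
and let $\mathcal R_T(M,B)=\sup_K\mathcal R_T(K;M,B)$.

**$\epsilon$-Best Arm Identification.** The algorithm makes at most $T$ pulls and outputs a stored arm $\hat a$, whose gap should be small.

### Two Dimensions

Pairs $(x_i,f_i)_{i\in[n]}$ in $\mathcal X\times\mathcal F$ form an *eluder sequence* with scale $\gamma$ and base $g\in\mathcal F$ if the differences $h_i=f_i-g$ satisfy
$$h_i(x_i)>\gamma,\qquad \sum_{j<i}h_i(x_j)^2\le\gamma^2\qquad\text{for all }i.$$
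The **upward eluder dimension** $D(\epsilon)$ is the supremum of $n$ over all such sequences with $\gamma\ge\epsilon$. Foster et al. (2021) use $|h_i(x_i)|$ in place of $h_i(x_i)$. If $\mathcal F=-\mathcal F$, the two versions are within a factor of two.

The **peak number** $P(\epsilon)$ is the supremum of $n$ over all families $(x_i,f_i)_{i\in[n]}$ with
$$f_i(x_i)>f_i(x_j)+\epsilon\qquad\text{for all }j\ne i.$$
It is a one-sided analogue, with a margin, of the star number of Hanneke and Yang (2015).

## Regret Minimization

### A Single-Pass Algorithm

To *interview* an arm $(x,w)$ is to pull it $r$ times and record $(x,y)$, where $y$ is the average reward plus $w$. Given the records $(x_j,y_j)$, define
$$\mathcal V=\Big\{f\in\mathcal F:\sum_j(f(x_j)-y_j)^2\le\frac{\epsilon^2}4\Big\},\qquad \overline f(x)=\sup_{f\in\mathcal V}f(x),\qquad \underline f(x)=\inf_{f\in\mathcal V}f(x).$$
Algorithm 1 interviews an arm only if it is both uncertain and promising. It combines the sampling rule of Shao and Fang with the confidence widths of Russo and Van Roy.

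> **Algorithm 1: Single-Pass Screening**
>
> **Input:** accuracy $\epsilon$, interview limit $n$, interview length $r$.
>
> 1. Set $\ell\leftarrow-\infty$.
> 2. For each arm $a=(x,w)$ in the stream:
>    - If $\overline f(x)-\underline f(x)>2\epsilon$, $\ \overline f(x)-w>\ell+3\epsilon$, and fewer than $n$ interviews have been held, interview $a$ and update $\mathcal V$.
>    - If $\mathcal V=\emptyset$, stop and output any stored arm.
>    - If $\underline f(x)-w>\ell$, set $\hat a\leftarrow a$ and $\ell\leftarrow\underline f(x)-w$.
>
> **Output:** $\hat a$.

**Theorem 1.** *Suppose $D(\epsilon)<\infty$, and let $n=D(\epsilon)+\lceil8/\epsilon\rceil$. If $\mathcal F=-\mathcal F$, one may instead take $n=2D(\epsilon)+1$. Algorithm 1 stores two arms, makes at most $nr$ pulls, and satisfies*
$$\mathbb P(\Delta_{\hat a}>3\epsilon)\le\exp(n-r\epsilon^2/16).$$
*Consequently, $\mathcal R_T(2,1)=O\big(n(n+\ln T)/\epsilon^2+\epsilon T\big)$.*

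**Remark.** The bound involves neither $K$ nor a covering number of $\mathcal F$. Linear functions with profile and parameter in the unit ball have $D(\epsilon)=O(d\ln(2/\epsilon))$ (Russo and Van Roy 2013), so we recover the rate $\tilde O(d^{2/3}T^{2/3})$.

*Proof of Theorem 1.* The error of the $j$-th interview is $Z_j/\sqrt r$, where $Z_1,\dots,Z_n$ are independent standard Gaussians. Since $\mathbb E\exp(Z_j^2/4)=\sqrt2$, the event $\sum_jZ_j^2\le r\epsilon^2/4$ fails with probability at most $\exp(n-r\epsilon^2/16)$. We work on this event.

Then $f^*\in\mathcal V$ at all times. Any two members of $\mathcal V$ are within Euclidean distance $\epsilon$ on the recorded profiles. In particular, $\overline f(x)-\underline f(x)\le\epsilon$ once $x$ has been interviewed.

Consider the interviews that begin with $\overline f(x)-f^*(x)>\epsilon$. They form an eluder sequence with base $f^*$, so there are at most $D(\epsilon)$ of them.

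Every other interview has $\mu_a>\ell+2\epsilon$, and therefore raises $\ell$ by more than $\epsilon$. Finite values of $\ell$ lie in $[-5,1]$, so this happens at most $1+6/\epsilon$ times. These interviews also begin with $f^*(x)-\underline f(x)>\epsilon$. If $\mathcal F=-\mathcal F$, they form an eluder sequence with base $-f^*$, so there are at most $D(\epsilon)$ of them. With either choice of $n$, the interview limit is never reached.

Hence, after an arm $a$ is processed, either $\overline f(x)-w\le\ell+3\epsilon$, or $\overline f(x)-\underline f(x)\le2\epsilon$ and $\ell\ge\underline f(x)-w$. In both cases $\mu_a\le\ell+3\epsilon$. Since $\ell$ never decreases and $\mu_{\hat a}\ge\ell$, we get $\Delta_{\hat a}\le3\epsilon$.

For regret, take $r=\lceil16(n+\ln T)/\epsilon^2\rceil$ and spend all remaining pulls on $\hat a$. The expected regret is at most $6nr+3\epsilon T+6$. □

### A Lower Bound for Every Class

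**Theorem 2.** *For every class $\mathcal F$ and all $M\ge1$, $T$ and $\epsilon$,*
$$\mathcal R_T(M,1)\ge\min\Big\{\frac{m_\epsilon}{40},\ \frac{\epsilon T}{256M}\Big\},\qquad\text{where}\quad m_\epsilon=\Big\lfloor\frac{D(\epsilon)}{128}\Big(\frac{\epsilon}{28}\Big)^{2M}\Big\rfloor.$$
*In particular, $D(\epsilon)=\infty$ implies $\mathcal R_T(M,1)\ge\epsilon T/(256M)$.*

**Corollary 1.** *Fix $M\ge2$. Then $\mathcal R_T(M,1)=o(T)$ if and only if $D(\epsilon)<\infty$ for all $\epsilon$. Moreover, $\mathcal R_T(M,1)=O(T^{1-c})$ for some $c>0$ if and only if $D(\epsilon)=O(\epsilon^{-p})$ for some $p$.*

*Proof of Corollary 1.* Theorem 1 gives both "if" statements, and Theorem 2 gives the first converse. For the second, suppose $\mathcal R_T(M,1)\le CT^{1-c}$. Choose $T$ polynomial in $1/\epsilon$ with $CT^{1-c}<\epsilon T/(256M)$. Theorem 2 then forces $m_\epsilon\le40CT^{1-c}$, so $D(\epsilon)$ is polynomially bounded. □

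An eluder sequence says nothing about $f_i$ on the profiles after $x_i$. One late arm might therefore be good for many of the functions, and the algorithm could simply keep it. We will extract many blocks in which suitable wages rule this out.

*Proof of Theorem 2.* Put $k=2M$.

**Step I. Ladders force regret**

For $u,v\in[m]\times[k]$, call the first coordinate the *block*. Write $v\preceq u$ if the block of $v$ is no later than that of $u$. An *$(m,\eta,\Gamma)$-ladder* consists of a base $g\in\mathcal F$ and, for each $u$, a profile $x_u$, a price $p_u\in[0,1]$ and a function $f_u\in\mathcal F$. With $h_u=f_u-g$, we require
$$h_u(x_u)-p_u\ge\eta+\max\{0,\ h_u(x_v)-p_v\}\qquad\text{for all }v\preceq u,\ v\ne u,\tag{1}$$
$$\sum_{u\succeq v}h_u(x_v)^2\le\Gamma\qquad\text{for all }v.\tag{2}$$

**Lemma 1.** *If an $(m,\eta,\Gamma)$-ladder exists with $0<\eta\le1$, then for all $K>mk$,*
$$\mathcal R_T(K;M,1)\ge\min\Big\{\frac{mk}{8\Gamma},\ \frac{\eta T}{32}\Big\}.$$

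*Proof.* Suppose an algorithm has worst-case regret $R$ below this minimum. Define the arms $a_v=(x_v,\,2+g(x_v)+p_v)$, and fix any profile $x_0$. Consider the following instances of length $K$.

- *Instance $0$.* Here $f^*=g$. The stream lists all blocks in order, followed by copies of $(x_0,0)$. Each $a_v$ has mean at most $-2$, hence gap at least $1$.
- *Instance $u$.* Here $f^*=f_u$. The stream lists the blocks up to and including that of $u$, followed by copies of $(x_0,4)$. Arm $a_v$ has mean $-2+h_u(x_v)-p_v$. By (1), every arm other than $a_u$ has gap at least $\eta$.

Let $N_v$ count the pulls of $a_v$, so that $\sum_v\mathbb E_0N_v\le R$. Let $A_u$ be the event that the algorithm asks for the arm following the block of $u$ after at most $T/2$ pulls, and does not hold $a_u$ at that moment.

In instance $0$, failing to make this request in time costs regret more than $T/2$. So the failure has probability at most $2R/T\le1/2$. When the request is made, at least half of the block is not stored. Hence the average of $\mathbb P_0(A_u)$ over $u$ is at least $1/4$.

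Until this request, instances $0$ and $u$ show the same stream. Stop the history at the request, or at the end of the run if there is none. By the chain rule, the divergence from its law under $0$ to its law under $u$ satisfies
$$\mathrm{KL}_u\le\frac12\sum_{v\preceq u}\mathbb E_0[N_v]\,h_u(x_v)^2.$$
By (2), the average of $\mathrm{KL}_u$ is at most $R\Gamma/(2mk)<1/16$.

The Hellinger bound $\big(\sqrt{\mathbb P_0(A_u)}-\sqrt{\mathbb P_u(A_u)}\big)^2\le\mathrm{KL}_u$ gives
$$\mathbb P_u(A_u)\ge\tfrac12\mathbb P_0(A_u)-\mathrm{KL}_u.\tag{3}$$
So $\mathbb P_u(A_u)\ge1/16$ for some $u$. On $A_u$, at least $T/2$ pulls have gap at least $\eta$. Thus $R\ge\eta T/32$, a contradiction. □

**Step II. Thinning the eluder sequence**

A single early profile could carry information about many later functions. We first remove such profiles.

**Lemma 2.** *Let $0<\rho\le1$. An eluder sequence of length $n$ and scale $\gamma$ has a subsequence of length at least $\rho^2n/8$ in which every index $i$ satisfies*
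$$\sum_{j<i}h_i(x_j)^2+\sum_{j>i}h_j(x_i)^2\le\rho^2\gamma^2,\tag{4}$$
*where the sums run over the subsequence.*

*Proof.* Keep each index independently with probability $q=\rho^2/4$. The left side of (4), summed over the kept indices, has expectation at most $2q^2n\gamma^2$. So the expected number of kept indices violating (4) is at most $2q^2n/\rho^2=qn/2$. Deleting them leaves at least $qn/2$ indices in expectation. □

**Step III. Finding blocks that wages can separate**

The next lemma uses a recursion in the style of Erdős and Szekeres (1935).

**Lemma 3.** *Let $k,s\ge0$ be integers and $\delta>0$. Let $I$ be an interval of at least $\binom{k+s}{k}$ indices. Suppose $H_{ii}>\gamma$ and $H_{ij}\le\gamma+s\delta$ for all $i\le j$ in $I$. Then $I$ contains indices*
$$i_1\le j_1<i_2\le j_2<\dots<i_k\le j_k$$
*such that $H_{i_aj_a}>\gamma$ for all $a$, and $H_{i_aj_b}\le H_{i_aj_a}+\delta$ for all $a<b$.*

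*Proof.* We induct on $k+s$. The case $k=0$ is trivial. For $s=0$ the hypotheses cannot hold.

Otherwise, let $j$ be the first index in $I$ such that $H_{ij}>\gamma+(s-1)\delta$ for some $i\le j$ in $I$. If there is no such $j$, apply the case $(k,s-1)$ to $I$. If at least $\binom{k+s-1}{k}$ indices of $I$ precede $j$, apply that case to them.

In the remaining case, Pascal's identity shows that at least $\binom{k+s-1}{k-1}$ indices of $I$ follow $j$. Take $(i_1,j_1)=(i,j)$ and apply the case $(k-1,s)$ to those indices. Every later entry of row $i$ in $I$ is at most $\gamma+s\delta<H_{ij}+\delta$, as required. □

**Step IV. Building the ladder**

Take an eluder sequence of length $n$ and scale $\gamma\ge\epsilon$. Since $|h_i|\le2$, we have $\gamma<2$. Apply Lemma 2 with $\rho=1/4$, and set $\delta=\gamma/(4k)$ and $s=\lceil2/\delta\rceil$. Then
$$\binom{k+s}{k}\le\Big(\frac{e(k+s)}k\Big)^k\le\Big(\frac{28}\epsilon\Big)^k.$$
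So the subsequence contains $m=\lfloor n(\epsilon/28)^k/128\rfloor$ disjoint intervals of length $\binom{k+s}k$.

Apply Lemma 3 to each interval with $H_{ij}=h_i(x_j)$. The $a$-th member of the resulting block has profile $x_{j_a}$, function $f_{i_a}$ and price $2a\delta\le\gamma/2$.

We check (1). The value $h_u(x_u)-p_u$ exceeds $\gamma/2$. If $v$ is in an earlier block, or earlier in the same block, then $h_u(x_v)\le\gamma/4$ by (4). If $v$ is later in the same block, then $h_u(x_v)\le h_u(x_u)+\delta$ while $p_v\ge p_u+2\delta$. So (1) holds with $\eta=\epsilon/(8M)\le\delta$.

In (2), the block of $v$ contributes at most $4k$. Later blocks contribute at most $\gamma^2/16$ in total, by (4). So we may take $\Gamma=5k$.

Lemma 1 gives regret at least $\min\{m/40,\ \epsilon T/(256M)\}$. Take $n=D(\epsilon)$, or let $n\to\infty$ if $D(\epsilon)=\infty$. □

### Tight Rates for Convex Symmetric Classes

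Unit balls of function norms, including kernel and Hölder norms, are convex and symmetric. For such classes we can narrow the polynomial gap between Theorems 1 and 2 to logarithmic factors, provided $D(\epsilon)$ is not too small and $K$ is at least $D(\epsilon)$.

**Theorem 3.** *Let $\mathcal F$ be convex with $\mathcal F=-\mathcal F$. Then*
$$\mathcal R_T(K;2,1)\le6D(\epsilon)\Big\lceil\frac{2\ln(2KT)}{\epsilon^2}\Big\rceil+4\epsilon T+6.$$
*Let $L=O(M\ln(2M/\epsilon))$ be the least integer $L\ge2M$ with $2^L\ge(4L/\epsilon)^{2M}$. If $n=\min\{D(\epsilon),K\}$ is at least $512L^3$, then*
$$\mathcal R_T(K;M,1)\ge\frac1{512L}\min\Big\{\frac n{\epsilon^2},\ \epsilon T\Big\}.$$
*In particular, if $D(\epsilon)=\epsilon^{-p+o(1)}$ with $p>0$, $M\ge2$ is fixed, and $T\le K\le T^{O(1)}$, then*
$$\mathcal R_T(K;M,1)=T^{\frac{p+2}{p+3}+o(1)}.$$

**Remark.** The $1$-Lipschitz functions from $[0,1]^d$ to $[-1,1]$ have $p=d$. Indeed, a cell of diameter $\gamma/4$ contains at most four points of an eluder sequence, and bumps on a grid give a matching sequence. Their single-pass exponent is therefore $\frac{d+2}{d+3}$. The classical Lipschitz bandit has exponent $\frac{d+1}{d+2}$ (Kleinberg, Slivkins, and Upfal 2008).

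*Proof of Theorem 3.* The last assertion follows from the two bounds with $\epsilon=T^{-1/(p+3)}$.

**Step I. The upper bound**

Let $\|f\|_S$ be the Euclidean norm of $f$ on the interviewed profiles $x_j$. Interview $(x,w)$ exactly when some $f\in\mathcal F$ has $f(x)>\epsilon$ and $\|f\|_S\le\epsilon$. The interviews form an eluder sequence with base $0$, so there are at most $D(\epsilon)$ of them.

After this step no such $f$ exists, whether or not the arm was interviewed. Rescaling $f$ toward $0$ shows that $f(x)\le\epsilon+\|f\|_S$ for all $f\in\mathcal F$. By the minimax theorem and symmetry, some $\lambda$ with $\|\lambda\|_2\le1$ satisfies
$$\Big|f(x)-\sum_j\lambda_jf(x_j)\Big|\le\epsilon\qquad\text{for all }f\in\mathcal F.$$
This is the duality used in linear minimax estimation (Donoho 1994). Give the arm the score $\sum_j\lambda_jy_j-w$, and keep the arm with the highest score so far.

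Neither the interviews nor $\lambda$ depend on rewards. So the noise in each score is Gaussian with variance at most $1/r$. Take $r=\lceil2\epsilon^{-2}\ln(2KT)\rceil$. With probability at least $1-1/T$, all $K$ scores are accurate to $2\epsilon$, and the kept arm has gap at most $4\epsilon$. Pulling it for the remaining rounds gives the bound.

**Step II. The lower bound**

Put $k=2M$ and $\kappa=\epsilon/2$. Take an eluder sequence of length $n$ and scale $\gamma\ge\epsilon$. The functions $h_i=\frac{\epsilon}{2\gamma}(f_i-g)$ lie in $\mathcal F$, and form an eluder sequence with base $0$ and scale $\kappa$. Apply Lemma 2 with $\rho=1/(8L)$, and cut the result into $m=\lfloor n/(512L^3)\rfloor$ intervals of length $L$.

Fix an interval $I$ and let $H=(h_i(x_j))_{i,j\in I}$. Let $H^+$ be its upper triangular part, including the diagonal, and let $\sigma_k$ denote the $k$-th largest singular value. Since all entries are bounded by $1$,
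$$\kappa^L\le\det H^+\le L^{k-1}\sigma_k(H^+)^{L-k+1}.$$
If $\sigma_k(H^+)<\kappa/2$, this gives $2^L<(4L/\epsilon)^{k-1}$, contrary to the choice of $L$. By (4), $\|H-H^+\|\le\sqrt L\rho\kappa\le\kappa/4$. Hence $\sigma_k(H)\ge\kappa/4$.

Let the columns of $V\in\mathbb R^{L\times k}$ be the top $k$ right singular vectors of $H$. Choose a set $J$ of $k$ rows maximizing $|\det V_J|$, as in a barycentric spanner (Awerbuch and Kleinberg 2008). The columns $z_1,\dots,z_k$ of $VV_J^{-1}$ restrict to the standard basis on $J$. By Cramer's rule their entries are at most $1$ in absolute value. Therefore $z_a=H^\top c_a$ for some $c_a$ with
$$\|c_a\|_1\le\sqrt L\,\|c_a\|_2\le4L/\kappa.$$

Put $\alpha=\kappa/(4L)$. The block associated with $I$ has the profiles indexed by $J$, zero prices, and the functions
$$\varphi_a=\alpha\sum_{i\in I}c_{a,i}h_i\in\mathcal F,\qquad a\in[k].$$
Within the block, $\varphi_a$ equals $\alpha$ at its own profile and $0$ at the others. At a profile $x$ of an earlier block, (4) gives
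$$|\varphi_a(x)|\le\max_{i\in I}|h_i(x)|\le\rho\kappa=\alpha/2.$$
So (1) holds with $\eta=\alpha/2=\epsilon/(16L)$. We also have $\varphi_a(x)^2\le\sum_{i\in I}h_i(x)^2$. By (4), the sum in (2) is then at most $\alpha^2+k\rho^2\kappa^2\le k\alpha^2$.

Apply Lemma 1 with $\Gamma=k\alpha^2$, noting that $mk<K$. Since $m\ge n/(1024L^3)$, the regret is at least $\min\{n/(128L\epsilon^2),\ \epsilon T/(512L)\}$. □

### A Second Pass or a Random Order

The obstruction in Theorem 2 depends on the order of the stream. A second pass removes it, and so does a random order. What remains is an obstruction that is present even without a memory limit.

**Theorem 4.** *Allow algorithms to know $K$ and to record all profiles and wages.*

1. *If $P(\epsilon)=\infty$, the minimax regret has supremum at least $\epsilon T$ over $K$, even with free access to all arms.*
2. *For $\epsilon\ge1/T$, we have $\mathcal R_T(2,2)=O\big(P(\epsilon)\epsilon^{-3}\ln^2T+\epsilon T\big)$.*
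3. *For $\epsilon\ge1/T$ and a uniformly random order, one pass with two arms achieves expected regret $O\big(P(\epsilon)\epsilon^{-4}\ln^2T+\epsilon T\big)$.*

*So in all three settings, $\mathcal F$ is learnable if and only if $P(\epsilon)<\infty$ for all $\epsilon$.*

**Remark.** The nondecreasing functions from $\mathbb R$ to $[-1,1]$ have $P(\epsilon)=1$, so two passes give regret $\tilde O(T^{3/4})$. The thresholds $\mathbf 1[x\ge i]$ show that $D(1/2)=\infty$, so $\mathcal R_T(M,1)\ge T/(512M)$.

This is tight for $M\le T^{1/3}$. Keep the arm with the largest $x$ in each of $M$ equal wage intervals, and then run a minimax $M$-armed algorithm (Lattimore and Szepesvári 2020). The regret is $O(T/M+\sqrt{MT})$. With equal wages this class has zero regret, so Theorem 2 does need wages.

**Lemma 4.** *Suppose $P(\epsilon)<\infty$, and let $q=\epsilon/(10P(\epsilon))$. Every finite nonempty arm set has a distribution with the following property. For every $f^*\in\mathcal F$, it gives mass at least $q$ to the arms whose mean is within $2\epsilon$ of the best in the set.*

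*Proof.* Split the set into at most $5/\epsilon$ nonempty groups, each with wages within $\epsilon$ of one another. Fix a group. For $f\in\mathcal F$, let $a_f$ be an arm of the group maximizing $f$. Let $G_f$ be the arms of the group whose $f$-value is within $\epsilon$ of that maximum. Keep one representative $f$ for each of the finitely many distinct sets $G_f$.

Join two representatives $f,f'$ by an edge if $a_{f'}\in G_f$ or $a_f\in G_{f'}$. An independent set in this graph is a peak family, so it has at most $P(\epsilon)$ members.

The theorem of Motzkin and Straus (1965) says that two independent draws from any distribution on the vertices of a graph are equal or adjacent with probability at least the reciprocal of the independence number. By symmetry, $\mathbb P(a_{f'}\in G_f)\ge1/(2P(\epsilon))$ for independent draws $f,f'$ from any distribution.

The minimax theorem now gives one distribution on the group that puts mass at least $1/(2P(\epsilon))$ on every $G_f$. Mix these distributions uniformly over the groups. The group containing the best arm supplies the required mass. □

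*Proof of Theorem 4.* For part 1, take a peak family of size $n$ as the arm set, with zero wages. If all rewards are replaced by standard Gaussians, some arm $i$ is pulled with probability at most $T/n$. The likelihood ratio of $f^*=f_i$ against this pure-noise run has second moment at most $e^T$, because $|f_i|\le1$. By Cauchy–Schwarz, arm $i$ is pulled under $f_i$ with probability at most $\sqrt{e^TT/n}$. All other arms have gap above $\epsilon$. Let $n\to\infty$.

For parts 2 and 3, call an arm *good* if its gap is at most $2\epsilon$. We select arms without looking at rewards, interview each with $r=\lceil2\epsilon^{-2}\ln(2T^2)\rceil$, and keep the empirical best for the remaining pulls. At most $T$ interviews fit in the horizon, so all are accurate to $\epsilon$ with probability at least $1-1/T$. The expected regret is at most
$$6r\,\mathbb E[\text{number selected}]+4\epsilon T+6T\,\mathbb P(\text{no good arm selected})+6.\tag{5}$$

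For part 2, record the first pass and select $\lceil q^{-1}\ln T\rceil$ independent draws from the distribution of Lemma 4. Interview them in the second pass. A good arm is selected with probability at least $1-1/T$, and (5) gives the claim.

For part 3, let $s=\lceil1/(q\epsilon)\rceil$. Write $b_t$ for the $t$-th arm of the stream, and let $A_t=\{b_1,\dots,b_t\}$. On reading $b_t$, draw a fresh set $C_t\subseteq A_t$ of $\min\{s,t\}$ arms. Each draw uses Lemma 4 on the arms of $A_t$ not yet drawn. We shuffle the records first, so that the law of $C_t$ depends only on the set $A_t$.

Select $b_t$ if $b_t\in C_t$ and $t>\epsilon K$. Given $A_t$, the arm $b_t$ is uniform and independent of $C_t$. So the expected number selected is at most $\sum_{\epsilon K<t\le K}s/t\le s(1+\ln(1/\epsilon))$.

We finish with backwards analysis (Seidel 1993). Fix a best arm $a^*$ and reveal $(b_t,C_t)$ for $t=K,K-1,\dots$. Stop with *success* if $b_t$ is good and lies in $C_t$. Stop with *failure* if $b_t=a^*\notin C_t$. The process stops at an index no smaller than the position of $a^*$.

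Condition on the revealed steps, and suppose step $t$ is reached. Then $a^*\in A_t$. Let $\pi$ be the conditional probability that $a^*\notin C_t$. Failure at this step has probability $\pi/t$.

If $\pi>0$, there are $s$ draws. Each is made with $a^*$ still undrawn with probability at least $\pi$, and in that case it is good with probability at least $q$. So success at this step has probability at least $sq\pi/t\ge\pi/(\epsilon t)$.

Summing over $t$ shows that failure has probability at most $\epsilon$. The position of $a^*$ exceeds $\epsilon K$ with probability at least $1-\epsilon$. So a good arm is selected with probability at least $1-2\epsilon$, and (5) gives the claim. □

### Memory Cannot Replace the Second Pass

For monotone rewards, letting $M$ grow with $T$ restores single-pass learnability. This does not extend to all classes with finite peak numbers.

**Theorem 5.** *There is a class of $[0,1]$-valued functions with $P(\epsilon)<\infty$ for all $\epsilon$, and hence $\mathcal R_T(2,2)=o(T)$, such that*
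$$\mathcal R_T(M,1)\ge T\qquad\text{for all }M\text{ and }T.$$
*The lower bound uses only zero wages.*

The construction is recursive. At each level, later profiles reveal which earlier arm should have been kept, and the algorithm loses one more unit of value. Delayed revelation of this kind is a familiar source of streaming lower bounds. The difficulty here is to accumulate the losses without creating large peak families.

*Proof of Theorem 5.*

**Step I. The gadgets**

A *gadget of height $r$* has a finite profile set $X$, a finite family $G$ of functions $X\to\{0,\dots,r\}$, and a distribution on pairs $(S,g)$. Here $S$ is a stream of fixed length, $g\in G$, and $\max_{x\in S}g(x)=r$. The gadget of height $0$ has one profile and the zero function.

Given a gadget of height $r-1$ and an integer $N$, we build one of height $r$. Its profiles are pairs $(u,x)$, where $x\in X$ and $u$ is a word of length less than $N$ over the alphabet $G$. Its functions are indexed by words $v$ of length $1$ to $N$. Two words are *comparable* if one is a prefix of the other. Define
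$$v(u,x)=\begin{cases}g(x)+\mathbf 1[v=ug]&\text{if }ug\text{ is a prefix of }v\text{ for a letter }g,\\0&\text{if }v\text{ is a prefix of }u,\\r&\text{if }u\text{ and }v\text{ are incomparable.}\end{cases}$$

To generate a stream, draw independent pairs $(S_1,g_1),\dots,(S_N,g_N)$ from the smaller gadget. The $j$-th segment lists $(g_1\cdots g_{j-1},x)$ for $x\in S_j$, in order. The hidden function is $v=g_1\cdots g_I$, with $I$ independent and uniform on $[N]$. On segment $j$ it equals $g_j$ if $j<I$, equals $g_I+1$ if $j=I$, and vanishes if $j>I$. Its maximum on the stream is $r$.

**Step II. One pass retains nothing of value**

Call a gadget *$(M,\delta)$-hard* if every single-pass algorithm that stores $M$ arms and makes no pulls ends up holding an arm of positive value with probability at most $\delta$. We claim that such a gadget exists for all $r$, $M$ and $\delta>0$. This is trivial for $r=0$.

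For $r\ge1$, take $N=\lceil2M/\delta\rceil$ and start from an $(M,\delta/(2N))$-hard gadget of height $r-1$. Since $I$ is independent of the stream, the final memory meets segment $I$ with probability at most $M/N\le\delta/2$.

Any other arm of positive value comes from some segment $j$ and has $g_j(x)>0$. The algorithm must have held it at the end of that segment. Given $(S_i,g_i)_{i<j}$, its behavior during segment $j$ is an algorithm for the smaller gadget. So this has probability at most $\delta/(2N)$ for each $j$, which proves the claim.

**Step III. Peak families are small**

Let $\gamma>1$. Suppose $n$ profile–function pairs $(z_a,v_a)$ in a gadget of height $r$ satisfy $v_a(z_a)\ge v_a(z_b)+\gamma$ for $a\ne b$. Put $\phi_a=v_a(z_a)$ and $\phi=\min_a\phi_a$. We prove by induction on $r$ that
$$n\le3+\frac{r-\phi}{\gamma-1}.\tag{6}$$

We may assume $n\ge2$, which forces $r\ge1$. Write $z_a=(u_a,x_a)$. For $b\ne a$ we have $v_a(z_b)<r$, so $v_a$ is comparable with $u_b$. Since $\phi_a>0$, the word $v_a$ is not a prefix of $u_a$.

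Call $a$ *regular* if $v_a$ is comparable with $u_a$. In that case $v_a$ begins with $u_ag_a$ for some letter $g_a$. A word comparable with $y$ is comparable with every prefix of $y$. This gives the first two of the following facts, for $a\ne b$.

- (a) If $u_a$ is a prefix of $u_b$, then $a$ is regular.
- (b) If $a$ is regular, then $u_a$ and $u_b$ are comparable.
- (c) If $b$ is regular and $u_a$ is a proper prefix of $u_b$, then $\phi_a\le\phi_b-(\gamma-1)$.

For (c), both $v_a$ and $u_b$ properly extend $u_a$, and they are comparable. So $u_b$ begins with $u_ag_a$, and therefore so does $v_b$. It follows that
$$\phi_b-\gamma\ge v_b(z_a)\ge g_a(x_a)\ge\phi_a-1.$$
We also use that a word comparable with two incomparable words is a prefix of both.

*Case 1: the words $u_a$ are distinct.* By (b) and (c), at most $1+(r-\phi)/(\gamma-1)$ indices are regular.

Suppose three indices $a,b,c$ are not regular. By (a), their words are pairwise incomparable. Label them so that, of the three pairs, $u_b$ and $u_c$ share the fewest initial letters. Then every common prefix of $u_b$ and $u_c$ is a prefix of $u_a$. But $v_a$ is such a common prefix, a contradiction. So at most two indices are not regular, and (6) holds.

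*Case 2: for some word $u$, the set $A=\{a:u_a=u\}$ has at least two members.* These are regular by (a). On the profiles $(u,\cdot)$, each $v_a$ with $a\in A$ equals $g_a$ plus $0$ or $1$. So $(x_a,g_a)_{a\in A}$ has margin $\gamma$ in the smaller gadget, and in particular the letters $g_a$ are distinct. Let $\phi_A=\min_{a\in A}\phi_a$. Since $g_a(x_a)\ge\phi_A-1$, induction gives
$$|A|\le3+\frac{r-\phi_A}{\gamma-1}.$$

For $c\notin A$, the word $u_c$ is comparable with two words that branch immediately after $u$. So it is a proper prefix of $u$. No two indices outside $A$ share a word, since the same argument would make $u$ a proper prefix of that word.

By (a) and (c), the values $\phi_c$ for $c\notin A$ are at most $\phi_A-(\gamma-1)$ and are pairwise at least $\gamma-1$ apart. There are at most $(\phi_A-\phi)/(\gamma-1)$ of them. Adding the two counts gives (6).

**Step IV. Assembling the class**

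For each $t\ge1$, take a $(t,1/t)$-hard gadget of height $t$. Let $\mathcal X$ be the disjoint union of the profile sets. For each function $g$ of gadget $t$, let $\mathcal F$ contain the function equal to $g/t$ on that gadget and to $1$ elsewhere.

In a peak family, $f_a(x_b)<1$ for $a\ne b$. So a family of size at least three lies within one gadget. If that gadget has $t\ge2/\epsilon$, then (6) with $\gamma=\epsilon t$ bounds the size by $3+2/\epsilon$. There are finitely many other gadgets, and each is finite. Hence $P(\epsilon)<\infty$.

Finally, fix $t\ge M+T$ and draw the instance from gadget $t$, with zero wages. Run any bandit algorithm with pure noise as its rewards, and additionally retain every arm it pulls. This is an algorithm without real pulls that stores at most $t$ arms. With probability at least $1-1/t$, all the retained arms have mean $0$.

On that event, the real run with the same noise is identical to the simulated one. Its regret is $T$, because the best arm has mean $1$. Let $t\to\infty$. □

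## Fixed-Budget $\epsilon$-Best Arm Identification

The upward eluder dimension also governs the second task considered by Shao and Fang.

**Theorem 6.** *Consider one pass with fixed $M\ge2$ and budget $T$.*

1. *If $D(\epsilon)<\infty$ and $T\ge n$, with $n$ as in Theorem 1, then Algorithm 1 achieves $\mathbb P(\Delta_{\hat a}>3\epsilon)\le\exp\big(n-\epsilon^2\lfloor T/n\rfloor/16\big)$ on every stream.*
2. *If $T\le m_\epsilon/40$ and $K$ is large enough, every algorithm has $\mathbb P\big(\Delta_{\hat a}\ge\epsilon/(8M)\big)\ge1/8$ on some instance.*

*So the error probability can tend to zero at every accuracy, uniformly in $K$, if and only if $D(\epsilon)<\infty$ for all $\epsilon$.*

*Proof.* Part 1 is Theorem 1 with $r=\lfloor T/n\rfloor$.

For part 2, take the ladder of Theorem 2 with $m\ge40T$ blocks, and the instances of Lemma 1. We may assume that the algorithm reads to the end of the stream before it outputs. Redefine $A_u$ as the event that $a_u$ is not stored when the algorithm leaves its block.

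The average of $\mathbb P_0(A_u)$ is at least $1/2$. The average of $\mathrm{KL}_u$ is at most $T\Gamma/(2mk)\le1/16$. By (3), $\mathbb P_u(A_u)\ge1/8$ for some $u$. On $A_u$, the output has gap at least $\epsilon/(8M)$. □

## Conclusion

With known wages and fixed memory, profiles remove the dependence on the stream length in one worst-case pass exactly when the upward eluder dimension is finite at every scale. With recorded profiles and known length, a second pass or a random order weakens this condition to finite peak numbers.

Three questions remain open. The first is to characterize fixed-memory learning when all wages are equal. The second is to characterize one pass when $M$ may grow with $T$; the monotone example and Theorem 5 place that condition strictly between our two. The third is whether Theorem 4 can be achieved with a number of records independent of $K$.

## References

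Agarwal, A.; Khanna, S.; and Patil, P. 2022. A sharp memory-regret trade-off for multi-pass streaming bandits. In *COLT*.

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Brukhim, N.; Pacchiano, A.; Dudík, M.; and Schapire, R. 2025. On the hardness of bandit learning. arXiv:2506.14746.

Chen, F.; Foster, D. J.; Han, Y.; Qian, J.; Rakhlin, A.; and Xu, Y. 2024. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In *NeurIPS*.

Donoho, D. L. 1994. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1).

Erdős, P.; and Szekeres, G. 1935. A combinatorial problem in geometry. *Compositio Mathematica*, 2.

Foster, D. J.; Rakhlin, A.; Simchi-Levi, D.; and Xu, Y. 2021. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*.

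Hanneke, S.; and Wang, K. 2024. A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.

Hanneke, S.; and Yang, L. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

He, Y.; Ye, Z.; and Zhang, C. 2024. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.

Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. In *STOC*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, G.; Kamath, P.; Foster, D. J.; and Srebro, N. 2022. Understanding the eluder dimension. In *NeurIPS*.

Maiti, A.; Patil, V.; and Khan, A. 2021. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. In *NeurIPS*.

Motzkin, T. S.; and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17.

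Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*.

Seidel, R. 1993. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer.

Shao, Y.; and Fang, Z. 2025. Linear streaming bandit: Regret minimization and fixed-budget epsilon-best arm identification. In *AAAI*.

Wang, C. 2023. Tight regret bounds for single-pass streaming multi-armed bandits. In *ICML*.
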